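# Identification of Blackwell Optimal Policies for Deterministic MDPs at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of reward samples needed to identify, with error probability $\delta$, the Blackwell optimal policy of a deterministic MDP with $n$ states and $m$ state-action pairs. The guarantees of Boone and Gaujal (2023) hold as $\delta\to0$ and can lose a factor of order $n^2$. General pure exploration methods remove this factor in the limit, but their known bounds at fixed $\delta$ carry an overhead polynomial in the size of the model. We show that a polylogarithmic overhead suffices. Let $T^*$ be the constant of the instance-specific lower bound. On every identifiable instance with $T^*\ge m$, our polynomial-time algorithm uses
$$(1+\varepsilon)\,T^*\log(1/\delta)+O_\varepsilon\big(T^*(\log^2m+\log\log T^*)\big)$$
samples in expectation. An analogous bound holds along a single trajectory, without a generative model. We also prove that a term of order $T^*\log m$ is unavoidable.

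## 1 INTRODUCTION

A policy is Blackwell optimal (Blackwell, 1962) if it is optimal for all discount factors close enough to one. It has to act well in the long run and also from every transient state. Boone and Gaujal (2023) asked how many noisy rewards must be observed to find such a policy in a deterministic Markov decision process (DMDP). They determined the class $\mathcal H$ of instances on which this is possible, and designed the LSTS algorithms for it. Their sample complexity results (Theorems 2 and 3) concern the limit $\delta\to0$, require a generative model, and can exceed the lower bound by a factor of order $n^2$.

The best possible constant in that limit is the *characteristic time* $T^*$. However, $T^*\log(1/\delta)$ is only the cost of checking an answer when one knows what to sample. A learner must also find the answer among exponentially many policies. For general combinatorial families, finding can cost $T^*$ times the logarithm of the number of candidates (Chen et al., 2017). With two actions per state, this logarithm is already of order $n$.

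**Our contributions.** We show that, for Blackwell optimality, finding costs only a polylogarithmic factor more than checking.

- Theorem 2, the main result, bounds the expected sample complexity at every $\delta$. It has the optimal leading constant and an overhead of order $T^*(\log^2m+\log\log T^*)$, up to rounding costs. It holds on all of $\mathcal H$, with or without a generative model, for a polynomial-time algorithm.
- Theorem 1 shows that $\log^2m$ cannot be replaced by $o(\log m)$. One logarithmic factor remains between the two bounds.

**Related Work.** Boone and Tuynman (2025) extend the characterization of identifiable instances to stochastic transitions. Optimality as $\delta\to0$ is well understood in pure exploration (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). For MDPs, this regime is studied by Al Marjani et al. (2021) and by Kone and Jamieson (2026). Carlsson et al. (2024) express the asymptotic constant for a linear program through the neighbors of its optimal vertex.

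At fixed $\delta$, the general sampling algorithm of Chen et al. (2017) applies to our problem with Gaussian rewards and a generative model. Its bound contains a term $T^*m^3$. For episodic DMDPs, Tirinzoni et al. (2022) are optimal up to the squared horizon and logarithms. For $n=1$, bounds sharper than ours are known (Aronow et al., 2026; Yao et al., 2026).

The closest work in technique is Katz-Samuels et al. (2020). They choose allocations by minimizing a Gaussian width, and their fixed-budget algorithm halves this width on an explicit list of candidates. We borrow both ideas. They bound the resulting overhead factor by the dimension or by the logarithm of the number of candidates, and by a logarithm of the dimension for matroids. Our additions are a reduction of Blackwell optimality to two flow polytopes, a logarithmic width bound for these polytopes on every instance, and a halving procedure that needs no list of candidates. Separating search from verification is an idea of Karnin (2016) and Chen et al. (2017).

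## 2 BLACKWELL OPTIMALITY AND FLOWS

The letter $C$ denotes a universal constant that may change from line to line. The universal constants $C_1,C_2,C_3$ are fixed. For $w$ with positive coordinates, $\|c\|_w^2:=\sum_zc(z)^2/w(z)$. Products, quotients and roots of vectors are taken coordinatewise.

### 2.1 Deterministic MDPs

A DMDP is a known directed multigraph with $n$ states and $m>n$ arcs. The arc $z=(x,a)$ leaves $x$ and enters $s(z)$. We assume weak communication: every cycle is reachable from every state.

Sampling $z$ gives an independent reward $X$ of unknown mean $r(z)$, with $\mathbb E e^{t(X-r(z))}\le e^{t^2/2}$ for all real $t$. Any known sub-Gaussian parameter reduces to this case by scaling.

A policy $\pi$ is a set of arcs containing exactly one arc out of each state. It is *unichain* if it contains a single cycle. In that case, for every reward vector $y\in\mathbb R^m$, the equations
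$$g+h(x)=y(z)+h(s(z)),\qquad z=(x,a)\in\pi,$$
determine the gain $g\in\mathbb R$, and the bias $h$ up to an additive constant (Puterman, 1994). The *Bellman gap* of an arc $e=(x,a)$ is linear in $y$, and we write it as
$$\langle c_e^\pi,y\rangle:=g+h(x)-h(s(e))-y(e).\tag{1}$$
For $e\in\pi$, we have $c_e^\pi=0$. For $e\notin\pi$, the vector $c_e^\pi$ is supported on $\pi\cup\{e\}$ and $c_e^\pi(e)=-1$.

The class $\mathcal H$ consists of the DMDPs with a unique cycle of maximal mean reward and a unique bias optimal policy.

**Proposition 1** (Boone and Gaujal, 2023, Propositions 2 and 3)**.** *A DMDP belongs to $\mathcal H$ if and only if some unichain policy $\pi$ satisfies $\langle c_e^\pi,r\rangle>0$ for all $e\notin\pi$. This policy is then the unique Blackwell optimal policy. The mean reward vectors of $\mathcal H$ are dense in $\mathbb R^m$.*

For $M\in\mathcal H$, call this policy $\pi^*$ and its cycle $\mathcal C_*$. Put $c_e:=c_e^{\pi^*}$ and $\Delta_e:=\langle c_e,r\rangle$.

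### 2.2 Two flow polytopes

The divergence of $\mu\in\mathbb R^m$ at a state $x$ is $\partial\mu(x):=\sum_a\mu(x,a)-\sum_{z:s(z)=x}\mu(z)$. Define
$$\mathcal P_b:=\Big\{\mu\in\mathbb R_+^m:\ \sum_z\mu(z)=1,\ \partial\mu=b\Big\}.$$
For a state $x_0$, let $b_{x_0}$ equal $1/n^2$ at every other state and $-(n-1)/n^2$ at $x_0$. Call $b$ *admissible* if $b=0$, or if $b=b_{x_0}$ with $x_0$ on $\mathcal C_*$.

**Proposition 2.** *Let $M\in\mathcal H$ and let $b$ be admissible. There is $\mu^*\in\mathcal P_b$, supported on $\pi^*$, such that:*

*(i) if $b=0$, then $\mu^*$ is uniform on $\mathcal C_*$;*

*(ii) if $b=b_{x_0}$, then $\mu^*(z)\ge1/(2n^2)$ for all $z\in\pi^*$;*

*(iii) every $\mu\in\mathcal P_b$ satisfies $\mu^*-\mu=\sum_{e\notin\pi^*}\mu(e)c_e$.*

*Moreover, $\sum_zc_e(z)=0$ and $\partial c_e=0$ for all $e$.*

Thus a first linear program locates the optimal cycle, and a second reveals the whole policy. In both, it suffices to know $\mu^*$ to accuracy of order $n^{-2}$, whatever the rewards. Identity (iii) is the usual reduced-cost expansion of linear programming. We write
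$$\operatorname{gap}(\mu):=\langle r,\mu^*-\mu\rangle=\sum_{e\notin\pi^*}\mu(e)\Delta_e\ge0.$$

## 3 POLICY IDENTIFICATION AT FIXED CONFIDENCE

An algorithm samples arcs adaptively, stops after $\tau$ samples and returns a policy. It is *$\delta$-probably correct* ($\delta$-PC) if, on every $M\in\mathcal H$, it stops and returns $\pi^*$ with probability at least $1-\delta$.

### 3.1 Two sampling models

We treat two models together. Each has a polytope $\Omega$ of allocations and a rounding cost $D$.

- **Generative model.** Any arc may be sampled at any time. Here $\Omega$ is the simplex and $D=m$.
- **Single trajectory.** The graph is strongly connected, and the sampled arcs must form a walk. Here $\Omega=\mathcal P_0$ and $D=mn$.

Let $\Omega_+$ be the set of allocations with positive coordinates. It contains some $w^\circ\ge1/D$. For trajectories, choose a simple cycle through each arc and average the $m$ uniform measures on these cycles.

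For $w\in\Omega_+$ and $B>0$, the routine $\mathrm{Batch}(w,B)$ samples each arc $z$ at least $Bw(z)$ times, using at most $B+D$ fresh samples in all. With a generative model, it rounds each count up. On a trajectory, it decomposes $Bw$ into at most $m$ simple cycles, rounds their coefficients up, and follows an Eulerian circuit of the result from the current state.

The routine returns the vector $y$ of empirical means. Given the past, its coordinates are independent, and for fixed $c\ne0$ and $u>0$,
$$\mathbb P\Big\{\langle c,y-r\rangle\ge\|c\|_w\sqrt{2u/B}\Big\}\le e^{-u}.\tag{2}$$

**Definition 1.** The *characteristic time* of $M\in\mathcal H$ is
$$T^*:=\inf_{w\in\Omega_+}\ \max_{e\notin\pi^*}\frac{2\|c_e\|_w^2}{\Delta_e^2}.$$
We put $\bar T:=\max(T^*,3)$.

### 3.2 Lower bounds

The first bound is the standard change-of-measure bound. Here $\operatorname{kl}$ is the Bernoulli relative entropy. It satisfies $\operatorname{kl}(p,1-p)\ge\log\frac1{2.4p}$ (Kaufmann et al., 2016).

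**Proposition 3.** *Let $\delta<1/2$ and let $M\in\mathcal H$ have unit-variance Gaussian rewards. With a generative model, every $\delta$-PC algorithm satisfies $\mathbb E[\tau]\ge T^*\operatorname{kl}(\delta,1-\delta)$. On a single trajectory, the same bound holds for $\mathbb E[\tau]+n$.*

No algorithm matches this bound up to a constant on all instances, as the following family shows.

**Example 1 (Rings).** Arrange $n$ states in a cycle, with two parallel arcs $x^+,x^-$ from each state $x$ to the next. For $\Delta>0$ and $\zeta\in\{\pm1\}^n$, let $M_\zeta$ give $x^\pm$ the reward distribution $\mathcal N(\pm\zeta_x\Delta/2,1)$.

Each $c_e$ is the difference of the indicators of two parallel arcs, and $\Delta_e=\Delta$. Under any allocation, some pair has total weight at most $1/n$, so $\max_e\|c_e\|_w^2\ge4n$. The uniform allocation attains this value. Hence $T^*=8n/\Delta^2$ in both models.

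**Theorem 1.** *Let $\delta\le1/4$. For every $\delta$-PC algorithm on the ring, there is $\zeta$ such that, on $M_\zeta$,*
$$\mathbb E[\tau]\ge\frac{T^*}{8}\log\frac{m}{20\delta}.$$

A similar logarithm is known to be necessary for selecting the best $k$ arms of a bandit (Simchowitz et al., 2017).

### 3.3 The main result

**Theorem 2.** *Let $\delta\in(0,1/2)$ and $\varepsilon\in(0,1/4]$. In either sampling model, the algorithm HALT of Section 4.3 has the following properties.*

*(i) On every DMDP, it returns a policy that is not Blackwell optimal with probability at most $\delta$.*

*(ii) On every $M\in\mathcal H$,*
$$\mathbb E[\tau]\le T^*\log\frac1\delta+C\bar T\Big(\varepsilon\log\frac1\delta+\frac{\log(m/\varepsilon)}{\varepsilon^2}+\log^2m+\log\log\bar T\Big)+CD\log^2m.$$
*In particular, it is $\delta$-PC.*

*(iii) It uses only elementary operations, Gaussian draws and linear programs with $O(m)$ variables and constraints. Their number is polynomial in $m$, $1/\varepsilon$ and $\tau$.*

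Take $\varepsilon=\min\{1/4,(\log\frac1\delta)^{-1/4}\}$. For Gaussian rewards, comparison with Proposition 3 gives three consequences.

1. On every $M\in\mathcal H$, $\mathbb E[\tau]/\log(1/\delta)\to T^*$ as $\delta\to0$.
2. On instances with $T^*\ge D$, the ratio to the lower bound tends to one, uniformly over graphs and rewards, as $\log(1/\delta)/(\log^2m+\log\log\bar T)\to\infty$.
3. On these instances, the ratio is $O(\log^2m+\log\log\bar T)$ for every $\delta\le1/4$.

An iterated logarithm is already needed for two arms with an unknown gap (Farrell, 1964).

## 4 THE HALT METHOD

HALT (HALve and Test) first searches for a candidate policy, at a cost independent of $\delta$. It then tests the candidate on fresh samples.

### 4.1 The width of near-optimal flows

For a nonempty polytope $Q$ in the simplex, let $\operatorname{osc}_Q(y):=\max_{\mu,\nu\in Q}\langle y,\mu-\nu\rangle$.

**Definition 2.** Let $G_1,\dots,G_m$ be independent standard Gaussian vectors of $\mathbb R^m$. The *width* of $Q$ is given by
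$$W(Q,w):=\mathbb E\max_{i\le m}\operatorname{osc}_Q(G_i/\sqrt w),\qquad W(Q):=\inf_{w\in\Omega_+}W(Q,w).$$

Taking $m$ copies lets one number control both the mean and the deviations of the noise.

**Proposition 4.** *Let $w\in\Omega_+$.*

*(i) For $\mu,\nu\in Q$, we have $\|\mu-\nu\|_\infty\le2W(Q,w)$ and $\|\mu-\nu\|_w\le CW(Q,w)/\sqrt{\log m}$.*

*(ii) Let $y=\mathrm{Batch}(w,B)$ and $u\ge\log m$. With probability at least $1-2e^{-u}$,*
$$\operatorname{osc}_Q(y-r)\le CW(Q,w)\sqrt{\frac{u}{B\log m}}.$$

The next bound is the reason why the number of policies plays no role.

**Proposition 5.** *Let $M\in\mathcal H$ and let $b$ be admissible. If $Q\subseteq\mathcal P_b$ and $\operatorname{gap}\le\theta$ on $Q$, then $W(Q)\le4\theta\sqrt{T^*\log m}$.*

*Sketch of the proof.* By Proposition 2(iii), $\mu^*-Q$ lies in the convex hull of $0$ and the $m-n$ vectors $\theta c_e/\Delta_e$. So the Gaussian maximum involves only $m-n$ directions, however many vertices $Q$ has. □

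The learner does not know these directions. It does not need to, because it can optimize the width directly.

**Proposition 6.** *Given $Q$ and $\eta\in(0,1/2)$, a randomized routine $\mathrm{Design}(Q,\eta)$ returns $w\in\Omega_+$ and a number $\widehat W$ such that, with probability at least $1-\eta$,*
$$W(Q,w)\le\widehat W\le3W(Q).$$
*It takes no reward sample. Its number of operations and of linear programs over $Q$ is polynomial in $m$ and $\log(1/\eta)$.*

### 4.2 The halving scheme

Set $J:=6+\lceil4\log_2m\rceil$ and $\lambda_j:=4m^22^{-j}$.

> **Algorithm 1** $\mathrm{Halve}(\mathcal P,B)$, for $B\ge2$.
>
> Fail if $\mathcal P$ is empty. Set $Q_0=\mathcal P$, $w_0=w^\circ$ and $I=\lceil\log_2B\rceil$. For $j=0,\dots,J-1$:
>
> 1. Let $y=\mathrm{Batch}(w_j,B)$.
> 2. For each $\theta\in\{2^{-i}\lambda_j:0\le i\le I\}$, run $\mathrm{Design}(Q(\theta),e^{-B}/(I+1))$, where $Q(\theta):=\{\mu\in Q_j:\langle y,\mu\rangle\ge\max_{\nu\in Q_j}\langle y,\nu\rangle-\theta\}$.
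> 3. Select the largest $\theta$ for which $\widehat W\le\lambda_{j+1}$, and fail if there is none. Let $Q_{j+1}=Q(\theta)$, and let $w_{j+1}$ be the allocation returned for it.
>
> Return any point of $Q_J$, together with $w_J$.

> **Algorithm 2** $\mathrm{Search}(B)$.
>
> 1. Let $\mu$ be the point returned by $\mathrm{Halve}(\mathcal P_0,B)$. Let $x_0$ be the origin of an arc maximizing $\mu$.
> 2. Let $(\mu',w)=\mathrm{Halve}(\mathcal P_{b_{x_0}},B)$. Let $\pi$ take, at each state $x$, an arc maximizing $\mu'(x,\cdot)$.
>
> Fail if either call fails or if $\pi$ is not unichain. Otherwise return $(\pi,w)$.

Search always uses at most $2J(B+D)$ samples.

**Proposition 7.** *Let $M\in\mathcal H$ and $B\ge C_1\bar T\log m$. With probability at least $1-6J\exp(-B/(C_1\bar T))$, $\mathrm{Search}(B)$ returns $\pi^*$ and an allocation $w$ such that*
$$\|c_e\|_w^2\le C_2\bar T\Delta_e^2\qquad\text{for all }e\notin\pi^*.\tag{3}$$

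*Sketch of the proof.* A cut just above the noise level leaves only near-optimal flows, so it halves the width by Proposition 5. The selected cut is at least as generous, so it keeps $\mu^*$. After $J$ rounds, the polytope is small enough to reveal $\pi^*$. It still contains a segment in each direction $c_e$, which gives (3). □

### 4.3 The stopping rule

Let $v:=\log(32m/\varepsilon)$ and $\ell_k:=\log(2k^2/\delta)$. Fix a universal $C_3\ge\max(C_1,8C_2)$ such that $6Jm^{-C_3/C_1}\le1/16$ for all $m\ge2$.

> **Algorithm 3** HALT. For epochs $k=1,2,\dots$:
>
> 1. Let $(\pi,w)=\mathrm{Search}(C_32^k\log m)$. On failure, go to the next epoch.
> 2. Let $B'=C_32^kv/\varepsilon^2$ and $y=\mathrm{Batch}(w,B')$. For $e\notin\pi$, set $\rho_e=\|c_e^\pi\|_w\sqrt{2v/B'}$ and $a_e=\langle c_e^\pi,y\rangle-\rho_e$. If some $a_e<\rho_e/\varepsilon$, go to the next epoch.
> 3. Find $w'\in\Omega_+$ for which $V(w'):=\max_{e\notin\pi}2\|c_e^\pi\|_{w'}^2/a_e^2$ is within a factor $1+\varepsilon$ of its infimum. Let $B''=V(w')(\sqrt{\ell_k}+\sqrt v)^2$ and $y'=\mathrm{Batch}(w',B'')$.
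> 4. If $\langle c_e^\pi,y'\rangle>\|c_e^\pi\|_{w'}\sqrt{2\ell_k/B''}$ for all $e\notin\pi$, stop and return $\pi$.

*Sketch of the proof of Theorem 2.* A wrong candidate has a nonpositive gap, and step 4 detects it. Once $2^k\ge\bar T$, each epoch is the last with probability at least $7/8$. Step 2 ensures that step 3, the only batch whose size depends on $\delta$, is typically run once and with a nearly optimal allocation. □

### 4.4 Benefits of HALT

**Comparison with LSTS.** Consider the generative model. The local gaps of Boone and Gaujal (2023, Lemma 11) are $L(z)=\min_{e\notin\pi^*}\Delta_e/|c_e(z)|$. Each $c_e$ has at most $n+1$ nonzero entries. Allocations approaching $w\propto L^{-2}$ therefore give
$$T^*\le2(n+1)\sum_zL(z)^{-2}.$$
So the asymptotic constant of LSTS-cst, which is $8n^2\sum_zL(z)^{-2}$, is at least $2nT^*$ on *every* instance.

A general LSTS algorithm has the constant $2\sum_z(\rho(z)L(z))^{-2}$, where $\rho$ sums to at most one on each set $\pi\cup\pi^*$. On the ring, one of these sets contains all arcs. By convexity, the constant is then at least $16n^3/\Delta^2=2n^2T^*$, however $\rho$ is tuned.

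**Fixed budget.** Proposition 7 also gives a guarantee for a prescribed number of samples.

**Corollary 1.** *Let $M\in\mathcal H$ and $T\ge4JD$. Then $\mathrm{Search}(T/(4J))$ uses at most $T$ samples, and it returns $\pi^*$ except with probability at most $6Jm\exp(-T/(4C_1J\bar T))$.*

Indeed, this bound exceeds one whenever Proposition 7 does not apply. The factor $J=O(\log m)$ in the exponent is necessary even for $n=1$ (Carpentier and Locatelli, 2016, Theorem 1).

## 5 PERSPECTIVES

We do not know whether the worst-case overhead is $T^*\log m$, $T^*\log^2m$, or in between. Our second logarithm comes from using fresh samples in each of the $J$ rounds. Reusing them would require control of the bias created by adaptive allocations. Unknown stochastic transitions are a further question, since the flow polytopes must then be learned too.

## A APPENDIX: FLOWS AND WIDTHS

### A.1 Proof of Proposition 2

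For $b=0$, take the uniform measure on $\mathcal C_*$.

For $b=b_{x_0}$, send a flow of value $1/n^2$ from each state along $\pi^*$ until it first reaches $x_0$. The lengths of these $n$ paths take every value from $0$ to their maximum, so they sum to at most $n(n-1)/2$. The resulting vector has divergence $b_{x_0}$ and total mass less than $1/2$. Spread the remaining mass uniformly on $\mathcal C_*$. The arc of $\pi^*$ leaving $x_0$ receives at least $1/(2n)$, and every other arc of $\pi^*$ at least $1/n^2$. This proves (i) and (ii).

Let $y\in\mathbb R^m$ and $\mu\in\mathcal P_b$. Multiplying (1) for $\pi^*$ by $\mu(e)$ and summing over all arcs gives
$$\langle y,\mu\rangle=g+\langle h,b\rangle-\sum_{e\notin\pi^*}\mu(e)\langle c_e,y\rangle.$$
For $\mu^*$, the last sum vanishes. Subtracting the two identities proves (iii), since $y$ is arbitrary.

Finally, let $y(x,a)=\gamma+\phi(x)-\phi(s(x,a))$ for arbitrary $\gamma\in\mathbb R$ and $\phi\in\mathbb R^n$. Then $(g,h)=(\gamma,\phi)$ solves the equations of $\pi^*$, so (1) gives
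$$0=\langle c_e,y\rangle=\gamma\sum_zc_e(z)+\langle\phi,\partial c_e\rangle.$$
The last assertion follows. □

### A.2 Proof of Proposition 4

(i) The variables $\langle G_i/\sqrt w,\mu-\nu\rangle$ are independent centered Gaussians of variance $\|\mu-\nu\|_w^2$. Hence
$$W(Q,w)\ge\|\mu-\nu\|_w\,\mathbb E\max_{i\le m}|\gamma_i|,$$
where the $\gamma_i$ are independent standard Gaussians. This expectation is at least $1/2$, and at least $\sqrt{\log m}/C$. Also $\|\cdot\|_\infty\le\|\cdot\|_w$, because $w\le1$.

(ii) We use Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $(Y_t)$ be a centered Gaussian process, with metric $d(t,t')=\|Y_t-Y_{t'}\|_{L^2}$. Suppose that every increment $X_t-X_{t'}$ of another process is centered and sub-Gaussian with variance proxy $d(t,t')^2$. Then, with probability at least $1-2e^{-u}$,
$$\sup_{t,t'}|X_t-X_{t'}|\le C\Big(\mathbb E\sup_tY_t+\sqrt u\,\sup_{t,t'}d(t,t')\Big).$$

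Apply this on $Q$, with $X_\mu=\sqrt B\langle y-r,\mu\rangle$ and $Y_\mu=\langle G_1/\sqrt w,\mu\rangle$. The metric is $\|\mu-\nu\|_w$, and the increment condition holds because the coordinates of $y$ are independent. We have $\mathbb E\sup_\mu Y_\mu\le W(Q,w)$, and (i) bounds the diameter. As $u\ge\log m$, both terms are at most $CW(Q,w)\sqrt{u/\log m}$. □

### A.3 Proof of Proposition 5

By Proposition 2(iii), for every $\mu\in Q$ and $y\in\mathbb R^m$,
$$|\langle y,\mu^*-\mu\rangle|\le\sum_{e\notin\pi^*}\mu(e)\Delta_e\frac{|\langle c_e,y\rangle|}{\Delta_e}\le\theta\max_{e\notin\pi^*}\frac{|\langle c_e,y\rangle|}{\Delta_e}.$$
So $\operatorname{osc}_Q(y)$ is at most twice the right-hand side.

Let $T>T^*$, and choose $w\in\Omega_+$ with $2\|c_e\|_w^2\le T\Delta_e^2$ for all $e\notin\pi^*$. There are at most $m^2$ variables $\langle c_e,G_i/\sqrt w\rangle/\Delta_e$. Each is a centered Gaussian of variance at most $T/2$. The expected maximum of their absolute values is therefore at most
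$$\sqrt{T\log(2m^2)}\le\sqrt{3T\log m}.$$
Thus $W(Q)\le2\theta\sqrt{3T\log m}$. Let $T$ decrease to $T^*$. □

## B APPENDIX: ANALYSIS OF HALT

### B.1 The halving invariant

Put $\kappa:=1/(120\sqrt{\bar T\log m})$ and $u:=B/(C_1\bar T)$. Take $C_1\ge\max\{60,(120C)^2\}$, where $C$ is the constant of Proposition 4(ii).

**Lemma 1.** *Let $M\in\mathcal H$, let $b$ be admissible and assume $u\ge\log m$. With probability at least $1-3Je^{-u}$, $\mathrm{Halve}(\mathcal P_b,B)$ does not fail, and for all $j\le J$,*
$$W(Q_j,w_j)\le\lambda_j\qquad\text{and}\qquad Q_j\supseteq\{\mu\in\mathcal P_b:\operatorname{gap}(\mu)\le\kappa\lambda_j\}.\tag{4}$$

*Proof.* For $j=0$, the inclusion is trivial. Since $\operatorname{osc}_{\mathcal P_b}(y)\le2\|y\|_\infty$ and $D\le m^2$,
$$W(\mathcal P_b,w^\circ)\le2\sqrt D\sqrt{2\log(2m^2)}\le4m^2=\lambda_0.$$

Assume (4) at round $j$, and condition on the past. Except with probability $2e^{-u}+e^{-B}\le3e^{-u}$, all calls to Design in this round are correct and, by Proposition 4(ii),
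$$\operatorname{osc}_{Q_j}(y-r)\le\frac{C\lambda_j}{\sqrt{C_1\bar T\log m}}\le\kappa\lambda_j.\tag{5}$$
We work on this event.

*Some cut is accepted.* Since $B\ge60\bar T\log m$, we have $1/B\le2\kappa\le1$. So the grid contains a value $\theta^\circ\in[2\kappa\lambda_j,4\kappa\lambda_j]$. Let $\mu\in Q(\theta^\circ)$. As $\mu^*\in Q_j$, we have $\langle y,\mu^*-\mu\rangle\le\theta^\circ$, and (5) gives $\operatorname{gap}(\mu)\le5\kappa\lambda_j$. By Propositions 5 and 6, the value returned for $Q(\theta^\circ)$ satisfies
$$\widehat W\le3\cdot4\cdot5\,\kappa\lambda_j\sqrt{\bar T\log m}=\lambda_{j+1}.$$
The round therefore does not fail. The selected $\theta$ is at least $\theta^\circ$, and $W(Q_{j+1},w_{j+1})\le\lambda_{j+1}$.

*Near-optimal flows survive.* Let $\mu\in\mathcal P_b$ with $\operatorname{gap}(\mu)\le\kappa\lambda_{j+1}$. Then $\mu\in Q_j$, and for every $\nu\in Q_j$,
$$\langle y,\nu-\mu\rangle\le\operatorname{gap}(\mu)-\operatorname{gap}(\nu)+\kappa\lambda_j\le2\kappa\lambda_j\le\theta.$$
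Thus $\mu\in Q_{j+1}$. A union bound over the $J$ rounds concludes. □

### B.2 Proof of Proposition 7

By (4) and Proposition 4(i), $Q_J$ contains $\mu^*$, and
$$\|\mu-\mu^*\|_\infty\le2\lambda_J\le\frac1{8m^2}\le\frac1{8n^2}\qquad\text{for all }\mu\in Q_J.\tag{6}$$

Apply Lemma 1 to the first call. By (6) and Proposition 2(i), the largest coordinate of the returned point lies on $\mathcal C_*$. So $b_{x_0}$ is admissible, and Lemma 1 applies to the second call, conditionally on the first. The two applications fail with total probability at most $6Je^{-u}$.

From now on, $Q_J$ and $\mu^*$ refer to the second call. By (6) and Proposition 2(ii), $\mu'$ is at least $3/(8n^2)$ on $\pi^*$ and at most $1/(8n^2)$ elsewhere. Hence $\pi=\pi^*$.

Fix $e\notin\pi^*$, and put $\mu_t:=\mu^*-tc_e$ and $t_1:=\kappa\lambda_J/\Delta_e$. By Proposition 2, $\mu_t$ satisfies the equality constraints of $\mathcal P_{b_{x_0}}$. Its coordinates outside $\pi^*$ are $t$ at $e$ and $0$ elsewhere.

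Let $t_0$ be the largest $t\in[0,t_1]$ with $\mu_t\ge0$. Then $\operatorname{gap}(\mu_{t_0})=t_0\Delta_e\le\kappa\lambda_J$, so $\mu_{t_0}\in Q_J$ by (4). By (6), its coordinates on $\pi^*$ are strictly positive. This forces $t_0=t_1$. Proposition 4(i) now gives
$$t_1\|c_e\|_w\le C\lambda_J/\sqrt{\log m}.$$
That is, $\|c_e\|_w\le120\,C\sqrt{\bar T}\,\Delta_e$, which proves (3). □

### B.3 Proof of Theorem 2(i)

Suppose that epoch $k$ reaches step 3 with a policy $\pi$ that is not Blackwell optimal. By Proposition 1, some $e\notin\pi$ has $\langle c_e^\pi,r\rangle\le0$. This arc is determined before $y'$ is drawn. By (2), step 4 returns $\pi$ with conditional probability at most $e^{-\ell_k}=\delta/(2k^2)$. These probabilities sum to less than $\delta$. □

### B.4 Proof of Theorem 2(ii)

Call an execution of step 2 *accurate* if $|\langle c_e^\pi,y-r\rangle|\le\rho_e$ for all $e\notin\pi$. By (2), it is inaccurate with conditional probability at most $2me^{-v}=\varepsilon/16$.

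**Epochs that reach step 3.** In such an epoch, $a_e\ge\rho_e/\varepsilon$ for all $e\notin\pi$. So $V(w)\le\varepsilon^2B'/v=C_32^k$, and
$$V(w')\le2C_32^k.\tag{7}$$
If step 2 was also accurate, then
$$0<a_e\le\langle c_e^\pi,r\rangle\le a_e+2\rho_e\le(1+2\varepsilon)a_e.$$
In that case $\pi=\pi^*$ by Proposition 1, and
$$V(w')\le(1+\varepsilon)(1+2\varepsilon)^2T^*.\tag{8}$$
Moreover, by the definition of $B''$,
$$\Delta_e\ge a_e\ge\|c_e\|_{w'}\sqrt{2/V(w')}=\|c_e\|_{w'}\Big(\sqrt{2\ell_k/B''}+\sqrt{2v/B''}\Big).$$
By (2), step 4 then stops with conditional probability at least $1-me^{-v}=1-\varepsilon/32$.

Let $A_k$ be the event that epoch $k$ reaches step 3 after an accurate step 2. Since the algorithm stops at most once,
$$\sum_k\mathbb P(A_k)\le(1-\varepsilon/32)^{-1}.\tag{9}$$

**The number of epochs.** Let $k\ge k_0:=\lceil\log_2\bar T\rceil$. By Proposition 7 and the choice of $C_3$, step 1 returns $\pi^*$ and an allocation satisfying (3) with probability at least $15/16$. In that case $\rho_e\le\varepsilon\Delta_e/2$, because $C_3\ge8C_2$. If step 2 is accurate, then
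$$a_e\ge\Delta_e-2\rho_e\ge\Delta_e/2\ge\rho_e/\varepsilon,$$
so step 3 is reached.

Given that it is started, epoch $k$ is therefore the last with probability at least $1-\frac1{16}-\frac\varepsilon{16}-\frac\varepsilon{32}\ge\frac78$. The probability $p_k$ that epoch $k$ is started thus satisfies $p_k\le8^{-(k-k_0)}$ for $k\ge k_0$. It follows that
$$\sum_kp_k\le C\log\bar T,\qquad\sum_kp_k2^k\le C\bar T,\qquad\sum_kp_k2^k\log(2k^2)\le C\bar T(1+\log\log\bar T).\tag{10}$$

**Costs other than $B''$.** Apart from $B''$, epoch $k$ uses at most $2J(C_32^k\log m+D)+B'+2D$ samples. By (10), the expected total is at most
$$C\bar T\big(\log^2m+v/\varepsilon^2\big)+CD\log m\,\log\bar T.$$
We have $D\log\bar T\le D\log D+\bar T$ and $D\le m^2$. So the last term is at most $CD\log^2m+C\bar T\log m$.

**The cost $B''$.** Write $\ell:=\log(1/\delta)$. Then
$$(\sqrt{\ell_k}+\sqrt v)^2\le(1+\varepsilon)\ell_k+(1+1/\varepsilon)v\le(1+\varepsilon)\ell+2\log(2k^2)+2v/\varepsilon.$$
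By (7) and (10), the last two terms contribute at most $C\bar T(1+\log\log\bar T+v/\varepsilon)$ in expectation.

The first term contributes $(1+\varepsilon)\ell$ times the expected sum of $V(w')$ over the epochs that reach step 3. We split this sum in two.

- Epochs with an accurate step 2 give at most $(1+C\varepsilon)T^*$, by (8) and (9).
- The other epochs give at most $\sum_kp_k\cdot\frac\varepsilon{16}\cdot2C_32^k\le C\varepsilon\bar T$, by (7) and (10).

So the first term contributes at most $T^*\ell+C\varepsilon\bar T\ell$. Adding all contributions, and using $v\le C\log(m/\varepsilon)$, proves (ii). □

## C APPENDIX: LOWER BOUNDS

### C.1 Proof of Proposition 3

Assume $\mathbb E[\tau]<\infty$, and let $N(z)$ be the expected number of samples of $z$. Let $r'$ be the mean vector of an instance of $\mathcal H$ with unit-variance Gaussian rewards and a different optimal policy. The change-of-measure inequality (Kaufmann et al., 2016; Boone and Gaujal, 2023, Proposition 7) gives
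$$\tfrac12\sum_zN(z)(r(z)-r'(z))^2\ge\operatorname{kl}(\delta,1-\delta).\tag{11}$$
Fix $e\notin\pi^*$. By Proposition 1, such vectors $r'$ are dense in the half-space $\{\langle c_e,r'\rangle\le0\}$. By continuity, (11) holds on the whole half-space.

Let $t>\mathbb E[\tau]$ in the generative model, and $t>\mathbb E[\tau]+n$ on a trajectory. Then $N\le tw$ for some $w\in\Omega_+$. With a generative model, add a positive multiple of $w^\circ$ to $N$. On a trajectory, first close the walk with at most $n$ further arcs, so that the expected counts form a circulation, and then do the same.

Replace $N$ by $tw$ in (11) and minimize over the half-space. This gives
$$\frac{t\Delta_e^2}{2\|c_e\|_w^2}\ge\operatorname{kl}(\delta,1-\delta).$$
As this holds for all $e\notin\pi^*$, we get $t\ge T^*\operatorname{kl}(\delta,1-\delta)$. □

### C.2 Proof of Theorem 1

Draw $\zeta$ uniformly, and include this draw in all expectations. We may assume $\mathbb E[\tau]<\infty$ and $m\ge20\delta$, since otherwise there is nothing to prove.

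A reward $X$ observed on $x^\pm$ adds $\pm\Delta X$ to the log-likelihood ratio of $\zeta_x=1$ against $\zeta_x=-1$. Let $\Lambda_x$ be this ratio at time $\tau$. Given $\zeta$ and the past, each increment multiplied by $\zeta_x$ has mean $\Delta^2/2$. By Wald's identity,
$$\mathbb E\sum_x\zeta_x\Lambda_x=\frac{\Delta^2}2\,\mathbb E[\tau].\tag{12}$$

The likelihood factorizes over states. Given the observations, the $\zeta_x$ are therefore independent, with log-odds $\Lambda_x$. Put $q_x:=1/(1+e^{|\Lambda_x|})$. The conditional mean of $\zeta_x\Lambda_x$ is
$$(1-2q_x)|\Lambda_x|=\operatorname{kl}(q_x,1-q_x)\ge\max\Big\{0,\log\frac1{2.4q_x}\Big\}.$$

Returning $\pi^*$ amounts to guessing $\zeta$. So the conditional probability of error is at least $q:=1-\prod_x(1-q_x)$, and $\mathbb E[q]\le\delta$. By Markov's inequality, $q\le2\delta\le1/2$ with probability at least $1/2$. On that event, $\sum_xq_x\le-\log(1-q)\le4\delta$, and Jensen's inequality gives
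$$\sum_x\log\frac1{2.4q_x}\ge n\log\frac n{10\delta}.$$
With (12), we obtain
$$\mathbb E[\tau]\ge\frac n{\Delta^2}\log\frac n{10\delta}=\frac{T^*}8\log\frac m{20\delta}.$$
Some value of $\zeta$ has expected cost at least this average. □

## D APPENDIX: COMPUTATIONS

### D.1 Proof of Proposition 6

Compute the $\ell_\infty$-diameter $d$ of $Q$ with $2m$ linear programs. If $d=0$, return $(w^\circ,0)$. Otherwise, define
$$F(\alpha,G):=\max_{i\le m}\operatorname{osc}_Q(\alpha G_i),\qquad f(\alpha):=\mathbb E F(\alpha,G),$$
and consider the convex set
$$\mathcal K:=\Big\{(w,\alpha):\ w\in\tfrac12(\Omega+w^\circ),\ \ w^{-1/2}\le\alpha\le\sqrt{2D}\Big\}.$$

The function $f$ is convex, positively homogeneous and even in each coordinate. It is therefore nondecreasing in each coordinate on $\mathbb R_+^m$. This has two consequences.

- On $\mathcal K$, we have $f(\alpha)\ge W(Q,w)\ge d/2$, by Proposition 4(i).
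- $\min_{\mathcal K}f\le\sqrt2\,W(Q)$, as one sees by replacing any allocation $w$ with $(w+w^\circ)/2$.

**Approximating $f$.** Let $\hat f$ be the average of $F(\cdot,G)$ over $S=\lceil CDm(m\log m+\log(1/\eta))\rceil$ independent draws of $G$. We work on the box $[1,\sqrt{2D}]^m$.

Since $\operatorname{osc}_Q(y)\le d\|y\|_1$, the function $F$ is $d\sqrt{2Dm}$-Lipschitz in $G$ for the Euclidean norm. It is also $d\sum_i\|G_i\|_1$-Lipschitz in $\alpha$ for the $\ell_\infty$ norm. By Gaussian concentration, for each fixed $\alpha$,
$$\mathbb P\{|\hat f(\alpha)-f(\alpha)|>d/16\}\le2e^{-S/(1024Dm)}.$$

The box has an $\ell_\infty$-net of mesh $1/(64m^2)$ with at most $e^{Cm\log m}$ points. By a union bound and Gaussian concentration again, two events hold together with probability at least $1-\eta$:

- $|\hat f-f|\le d/16$ on the net;
- the average of $\sum_i\|G_i\|_1$ over the draws is at most $2m^2$.

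Then $f$ and $\hat f$ are both $2m^2d$-Lipschitz, so $|\hat f-f|\le d/8$ on the whole box.

**Optimizing.** Find $(w,\alpha)\in\mathcal K$ minimizing $\hat f$ to within $d/8$. Return $w$ and $\widehat W:=\hat f(\alpha)+d/8$. On the event above,
$$W(Q,w)\le f(\alpha)\le\widehat W\le\min_{\mathcal K}f+\frac{3d}8\le\frac74\min_{\mathcal K}f\le3W(Q).$$

A value and a subgradient of $\hat f$ are obtained from $2mS$ linear programs over $Q$. The function $\hat f/d$ is convex with a polynomial Lipschitz constant. Within its affine hull, $\mathcal K$ has polynomial diameter and contains a ball of inverse-polynomial radius. So polynomially many steps of the ellipsoid method suffice (Grötschel et al., 1988), and we stop it after that many steps in all cases. □

### D.2 Proof of Theorem 2(iii)

Each round of Halve adds one linear constraint, so all its polytopes have $O(m)$ constraints. A round draws at least $B$ samples and calls Design $O(\log B)$ times, with $\log(1/\eta)=O(B)$. By Proposition 6, its cost is polynomial in $m$ and in the number of samples it draws. The vectors $c_e^\pi$ are obtained by solving linear systems.

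In step 3 of HALT, $V$ is a maximum of $m-n$ explicit convex functions. Restricting it to $(1-\frac\varepsilon4)\Omega+\frac\varepsilon4w^\circ$ raises its infimum by a factor of at most $(1-\frac\varepsilon4)^{-1}$. On this set, all coordinates lie in $[\varepsilon/(4D),1]$. So the Lipschitz constant of $V$ is at most its minimum times a polynomial in $m$ and $1/\varepsilon$. The ellipsoid method reaches relative accuracy $\varepsilon/4$ in polynomially many steps, and $(1+\frac\varepsilon4)/(1-\frac\varepsilon4)\le1+\varepsilon$. □
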